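\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{proposition}{\sc Proposition}[section]
\newtheorem{lemma}{\sc Lemma}
\newcommand{\W}{\bm{W}}
\newcommand{\D}{\bm{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf Spillover effects in spatial function-on-function regression: optimal estimation without identification of the spatial kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In spatial function-on-function regression, the effect of a predictor spreads through a spatial autocorrelation kernel that can be unidentified. We estimate the effects without identifying the kernel and determine their minimax risk, up to constants, for every nonnegative stable weight matrix. We assume i.i.d.\ predictors and errors with four moments, and a smoothness condition that places both kernels in the range of the innovation covariance. Neither finite rank nor instrument relevance is required. For smooth shifts of the predictor, the risk is a sum of three explicit network terms, the last of which is absent for scalar responses. On triangle-free $d$-regular networks whose nontrivial eigenvalues are $O(d^{-1/2})$, the total effect has risk $d/n$ for a scalar response and $\min(1,d^2/n)$ for a functional one. If the errors may be spatially correlated, no estimator for a functional response is uniformly consistent on these networks once $d\ge n^{\varepsilon}$, although the usual instruments stay valid. Under standard Sobolev and eigenvalue conditions we also find the minimax integrated squared error of the regression surface. For a scalar predictor and nondegenerate, locally convergent networks of bounded degree, a closed-form estimator of the effects is $\sqrt n$-consistent with a Gaussian limit in $\mathcal L^2$.
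\end{abstract}

\section{Introduction}\label{sec:1}

Linear regression of one curve on another is well understood for independent observations. Its optimal rates are known (Imaizumi and Kato, 2018) and parallel those for scalar responses (Hall and Horowitz, 2007; Cardot and Johannes, 2010). For curves attached to interacting regions, Beyaztas et al.\ (2024) proposed the spatial function-on-function regression (SFoFR) model
\begin{equation}\label{eq:model}
Y_i(t)=\sum_{j=1}^n w_{ij}\int_0^1Y_j(u)\rho(u,t)\,du+\int_0^1X_i(s)\beta(s,t)\,ds+\epsilon_i(t),
\end{equation}
where $\W=(w_{ij})$ is a known weight matrix. As in any spatial autoregression, $\beta$ alone does not say how the response reacts to the predictor, because each change feeds back through the neighbors (LeSage and Pace, 2009). Let $R$ and $B$ be the operators with kernels $\rho$ and $\beta$. For row-normalized weights, the total effect of changing the predictor everywhere is $(I-R)^{-1}B$.

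The available theory reaches such effects by first estimating $\rho$. Beyaztas et al.\ (2024) obtain a $\sqrt n$ Gaussian limit when all curves and kernels lie in fixed finite-dimensional spaces, by reduction to the multivariate model of Zhu et al.\ (2020); see also Yang and Lee (2017). Fidan et al.\ (2026) treat a quantile version with fixed spline dimensions. Hoshino (2024) allows infinite-dimensional responses and heteroskedastic errors, with scalar covariates. His two-stage least squares estimator needs a rank condition, and its rate for $\rho$ depends on an eigenvalue that measures the ill-posedness of the problem. Ando and Hoshino (2025) estimate marginal effects in panels where the interaction operator is known up to a univariate function. For scalar responses, Lee (2004), Hayes and Levin (2024) and Wang and Jadbabaie (2025) show how estimation deteriorates on dense networks. To our knowledge, no optimal rate is known for the effects in \eqref{eq:model}, even for finite-dimensional vector responses.

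We study the operators $F(\lambda)=(I-\lambda R)^{-1}B$, which include $B$ and the total effect. For i.i.d.\ predictors and errors, under the stability, moment and range conditions of Section~\ref{sec:2}, their minimax risk on smooth shifts of the predictor is of order
\[
\frac1n+\frac{\lambda^2}{1+\|\W\|_F^2}+\frac{q(\lambda)^2}{1+\nu}.
\]
The quadratic $q$ and the number $\nu$ are computed from $\W$ by one least-squares projection. The rate is parametric on regular planar lattices, although $\rho$ is not identified there within our class. The last term is the price of a functional response.

The upper bound uses the covariances between neighboring curves, and it draws on several known ideas. Quadratic moments and variance restrictions appear in Kelejian and Prucha (1999), Lee (2007) and Graham (2008). The conditional form of a simultaneous autoregression (Besag, 1974) underlies the estimator of Zhu et al.\ (2020). Range conditions are known to make some functionals of an unidentified instrumental regression $\sqrt n$-estimable (Santos, 2011; Bennett et al., 2023). The new ingredients are a dimension-free Lipschitz bound for $F(\lambda)$ in terms of finitely many moment operators, valid on every admissible network, and a family of models that shows the bound to be sharp.

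Section~\ref{sec:2} gives the model and conditions. Section~\ref{sec:3} presents the estimators and main theorems, Section~\ref{sec:4} applies them to common weight matrices, and Section~\ref{sec:5} concludes. The proofs are in the supplementary material that follows.

\section{Model, notation, and spillover operators}\label{sec:2}

We write $\|\cdot\|$ for vector and operator norms. The Frobenius (Hilbert--Schmidt) norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. A star denotes the adjoint, and $uv^*$ is a rank-one operator. An operator $K$ on a single space also stands for $I_n\otimes K$ on $n$ copies of it. A \emph{word} is a product of factors $\W$ and $\W^\top$; the empty word is $I$.

The responses lie in $\HH=\mathcal L^2[0,1]$ and the predictors in $\XX=\mathcal L^2[0,1]$. Either space may be replaced by a Euclidean space. Put $U_i=BX_i+\epsilon_i$, $K=\mathrm{Cov}(U_i)$ and $C=\mathrm{Cov}(X_i)$. In stacked form, \eqref{eq:model} is
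\begin{equation}\label{eq:stack}
\bm Y=(\W\otimes R)\bm Y+\bm U .
\end{equation}
If $\W v=\lambda v$, then adding $v_ix$ to each $X_i$ adds $v_iF(\lambda)x$ to each $Y_i$, where
\[
F(\lambda)=(I-\lambda R)^{-1}B .
\]
We consider all $\lambda\in[-1,1]$, whether or not they are eigenvalues. Thus $F(0)=B$, and $F(1)$ is the total effect for row-normalized weights.

Fix $r>0$ and $\omega\ge1$ with $r\omega<1$, and a constant $M$. We use the following conditions.
\begin{itemize}
\item[$C_1$] $\W$ has nonnegative entries and zero diagonal, and $\|\W^k\|\le M\omega^k$ for all $k\ge0$.
\item[$C_2$] The pairs $(X_i,\epsilon_i)$ are i.i.d.\ and centered, $\E(\epsilon_iX_i^*)=0$, and $\E\|U_i\|^4,\ \E\|X_i\|^4\le M^2$.
\item[$C_3$] $\|R\|\le r$, and $R=KL$, $B=KJ$ for some operators with $\|L\|,\|J\|\le M$.
\end{itemize}
Let $\mathcal M$ be the class of models satisfying $C_2$--$C_3$. We assume that $M$ exceeds a suitable absolute constant, so that $\mathcal M$ contains the Gaussian models used in the lower bounds. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $r,\omega,M$.

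Condition $C_1$ holds with $\omega=1$ for a row-normalized symmetric kernel with comparable row sums. It holds with any $\omega>1$ for row-normalized weights on a graph whose balls grow polynomially, since $\|\W^k\|^2$ is at most the largest column sum of $\W^k$.

Condition $C_3$ is a smoothness requirement in the response argument $t$. If $K$ is the Brownian covariance, the factorizations hold when $\rho$ and $\beta$ have square-integrable second $t$-derivatives, vanish at $t=0$ and have zero $t$-derivative at $t=1$. In finite dimensions they hold, for some $M$, whenever $K$ is nonsingular. No lower bound is placed on $B$, so the instruments $\W^k\bm X$ may be arbitrarily weak.

\begin{proposition}\label{prop:1}
Under $C_1$--$C_3$, \eqref{eq:stack} has the unique solution $\bm Y=\sum_{k\ge0}(\W^k\otimes R^k)\bm U$. If $\W$ is symmetric and $\dim\HH\ge3$, then $\mathcal M$ contains two models with the same law of $(\bm X,\bm Y)$ and with $\|R-R'\|=2r$.
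\end{proposition}

To define the network quantities, project $\W^\top\W$ onto the two orthogonal matrices $I$ and $\W+\W^\top$:
\begin{equation}\label{eq:proj}
\W^\top\W=aI+b(\W+\W^\top)+\D,\qquad \langle\D,I\rangle=\langle\D,\W+\W^\top\rangle=0,
\end{equation}
with $b=0$ if $\W=0$. Set
\[
N=\|\W\|_F^2,\qquad \nu=\|\W-\W^\top\|_F^2+\|\D\|_F^2,\qquad q(\lambda)=\lambda^2-2b\lambda-a .
\]
Then $a=N/n$, and $C_1$ gives
\begin{equation}\label{eq:basic}
0\le a,b\lesssim1,\qquad \nu\lesssim N\lesssim n,\qquad \|\W-\W^\top\|_F^2\le2N\le\|\W+\W^\top\|_F^2 .
\end{equation}
For symmetric $\W\ne0$, we have $\nu>0$ exactly when $I,\W,\W^2$ are linearly independent. This is the condition that Bramoull\'e et al.\ (2009) found for a different model, with scalar responses and contextual effects.

\section{Estimation}\label{sec:3}

\subsection{Minimum-distance estimation and the minimax rate}

Let $\eta=(K,L,J)$ range over all triples with $K\succeq0$, $\tr K\le M$, $\|L\|,\|J\|\le M$ and $\|KL\|\le r$. Each triple defines $R=KL$, $B=KJ$, the operators $F_\eta(\lambda)$, and
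\[
\bm F_\eta=(I-\W\otimes R)^{-1}B,\qquad
\bm\Sigma_\eta=(I-\W\otimes R)^{-1}K(I-\W^\top\otimes R^*)^{-1}.
\]
At the true parameter, $\E(\bm Y\bm Y^*)=\bm\Sigma_\eta$ and $\E(\bm Y\bm X^*)=\bm F_\eta C$.

Let $\{\bm A_\alpha\}$ be an orthonormal basis of the span of the words of length at most six. It has at most 127 elements. For a block operator $\bm Z=(Z_{ij})$, let $\Pi\bm Z$ be its orthogonal projection onto the operators of the form $\sum_\alpha\bm A_\alpha\otimes Z_\alpha$. Thus
\[
\|\Pi\bm Z\|_F^2=\sum_\alpha\Big\|\sum_{i,j}(\bm A_\alpha)_{ij}Z_{ij}\Big\|_F^2 .
\]
With $\widehat C=n^{-1}\sum_iX_iX_i^*$ and a self-adjoint weight operator $\Psi$ on $\XX$, define
\begin{equation}\label{eq:Q}
Q(\eta)=\|\Pi(\bm Y\bm Y^*-\bm\Sigma_\eta)\|_F^2+\|\Pi(\bm Y\bm X^*-\bm F_\eta\widehat C)\Psi\|_F^2 .
\end{equation}
Choose $\widehat\eta$ with $Q(\widehat\eta)\le\inf Q+1$, and put $\widehat F(\lambda)=F_{\widehat\eta}(\lambda)$. A measurable choice exists because the pairs $(\bm\Sigma_\eta,\bm F_\eta)$ lie in a separable space.

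Our first loss is $\|\{\widehat F(\lambda)-F(\lambda)\}C\|_F^2$. For a scalar predictor with unit variance, it is the integrated squared error (ISE) of the effect curve. For a functional predictor, it bounds the ISE of the effect of every shift $x=Cz$ with $\|z\|\le1$. These are the smooth shifts mentioned above. Write
\[
v(\lambda)=\frac1n+\frac{\lambda^2}{1+N},\qquad \mathcal R(\lambda)=v(\lambda)+\frac{q(\lambda)^2}{1+\nu}.
\]

\begin{theorem}\label{th:1}
Let $\dim\HH\ge3$. For every $n$, every $\W$ satisfying $C_1$ and every $\lambda\in[-1,1]$,
\[
\inf_{\widetilde F}\ \sup_{\mathcal M}\ \E\|\{\widetilde F-F(\lambda)\}C\|_F^2\asymp\mathcal R(\lambda),
\]
where the infimum is over all estimators. If $\dim\HH=1$, the same holds with $v(\lambda)$ in place of $\mathcal R(\lambda)$. In both cases, the single fit $\widehat\eta$ with $\Psi=I$ attains the rate for every $\lambda$.
\end{theorem}

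This estimator uses no truncation, and the theorem makes no assumption on eigenvalue decay or spacing. Estimating a whole surface in ISE does require the usual conditions of functional regression. Fix $\kappa>1$, $\sigma>0$ and an orthonormal basis $(\psi_k)$ of $\XX=\mathcal L^2[0,1]$. Let $\Lambda\psi_k=k^{-\kappa}\psi_k$, and let $P_m$ project onto the span of $\psi_1,\dots,\psi_m$.
\begin{itemize}
\item[$C_4$] $M^{-1}\Lambda\preceq C\preceq M\Lambda$, $\ \E\langle X_i,\psi_k\rangle^4\le Mk^{-2\kappa}$ for all $k$, and $\sum_kk^{2\sigma}\|B\psi_k\|^2\le M$.
\end{itemize}
Let $\mathcal M_\sigma\subset\mathcal M$ be the subclass satisfying $C_4$. When it is used, the constants and the threshold for $M$ may also depend on $\kappa$ and $\sigma$.

\begin{theorem}\label{th:2}
Let $\dim\HH\ge3$ and $\varrho=2\sigma/(2\sigma+\kappa+1)$. Under $C_1$, for every $\lambda\in[-1,1]$,
\[
n^{-\varrho}+\mathcal R(\lambda)\ \lesssim\ \inf_{\widetilde F}\sup_{\mathcal M_\sigma}\E\|\widetilde F-F(\lambda)\|_F^2\ \lesssim\ v(\lambda)^{\varrho}+\frac{q(\lambda)^2}{1+\nu}.
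\]
The bounds match for all $\lambda$ when $N\gtrsim n$. At $\lambda=0$ they match for every $\W$ satisfying $C_1$:
\[
\inf_{\widetilde\beta}\sup_{\mathcal M_\sigma}\E\iint(\widetilde\beta-\beta)^2\asymp n^{-\varrho}+\frac{(N/n)^2}{1+\nu}.
\]
\end{theorem}

The first term in the last display is the classical rate for independent curves. The second is the entire cost of not knowing $\rho$.

\subsection{Spatially correlated errors}

Two-stage least squares rests on the exogeneity of the predictor. The next result shows that exogeneity alone cannot give the rates above. Let $\mathcal M^{\rm MA}$ consist of the models with moving-average errors $\bm\epsilon=(I-\W\otimes R)\bm\xi$, where the $(X_i,\xi_i)$ are Gaussian and $C_2$--$C_3$ hold with $\xi_i$ in place of $\epsilon_i$, including in the definitions of $U_i$ and $K$. In these models the errors are independent of $\bm X$.

\begin{theorem}\label{th:3}
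Let $\dim\HH=\infty$. Under $C_1$, for every $\lambda\in[-1,1]$,
\[
\inf_{\widetilde F}\sup_{\mathcal M^{\rm MA}}\E\|\{\widetilde F-F(\lambda)\}C\|_F^2\ \gtrsim\ \sup_{k\ge1}\ \lambda^{2k}\min\big\{(r/k)^{2k},\ \|\W^k\|_F^{-2}\big\}.
\]
\end{theorem}

\subsection{A closed-form estimator and its Gaussian limit}

The criterion \eqref{eq:Q} is not convex. For a scalar predictor on a sparse network, two regressions can replace it. Consider a sequence $\W=\W^{(n)}$. If all its members are symmetric, set $p=2$ and
\[
(\W_1,\W_2)=(\W,\ \W^\top\W-aI),\qquad(\lambda_1,\lambda_2)=(\lambda,\ \lambda^2-a).
\]
Otherwise set $p=3$, and add $\W_3=\W^\top$ and $\lambda_3=\lambda$. Let $Z_i=((\W_j\bm Y)_i)_{j\le p}\in\HH^p$, $\widehat\Gamma=n^{-1}\sum_iZ_iZ_i^*$ and $\tau=n^{-1/2}$.

First compute the twice-iterated ridge regression
\[
\widehat\Phi=(\widehat\Phi_1,\dots,\widehat\Phi_p)=\Big(n^{-1}\sum_iY_iZ_i^*\Big)(\widehat\Gamma+2\tau I)(\widehat\Gamma+\tau I)^{-2}.
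\]
Next regress $Y_i-\widehat\Phi Z_i$ on $X_i$ and $(\W^\top\bm X)_i$ by ordinary least squares, with coefficient curves $\widehat h_0$ and $\widehat h_1$. The estimator is
\[
\check F(\lambda)=\Big(I-\sum_{j\le p}\lambda_j\widehat\Phi_j\Big)^{-1}(\widehat h_0+\lambda\widehat h_1),
\]
taken to be zero if an inverse fails to exist.
\begin{itemize}
\item[$C_5$] $\XX=\mathbb R$, $C>0$, and $K$ is injective. The operators $R,B$ and the law of $(X_i,\epsilon_i)$ do not depend on $n$. The networks have bounded in- and out-degrees and converge locally: for each radius, the weighted neighborhood of a uniformly chosen unit converges in distribution. The matrix $(n^{-1}\langle\W_j,\W_{j'}\rangle)_{j,j'\le p}$ has a nonsingular limit.
\end{itemize}

\begin{theorem}\label{th:4}
Under $C_1$--$C_3$ and $C_5$, for each $\lambda\in[-1,1]$, $\sqrt n\{\check F(\lambda)-F(\lambda)\}$ converges in distribution in $\HH$ to a centered Gaussian element.
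\end{theorem}

This is a limit of the kind stated in Theorem 3.1 of Beyaztas et al.\ (2024), now for the effects and with an infinite-dimensional response. It covers the unidentified models of Proposition~\ref{prop:1} on a square lattice.

\section{Application to common spatial weight matrices}\label{sec:4}

In this section, constants may also depend on the fixed quantities that define each example.

\paragraph{Contiguity and nearest neighbors.} Suppose that the nonzero weights are bounded below. Suppose also that at least $cn$ pairs $i\ne j$ satisfy either $w_{ij}>0=w_{ji}$ or $w_{ij}=w_{ji}=0<(\W^\top\W)_{ij}$. Each such pair adds a constant to $\nu$. Hence $\nu\asymp N\asymp n$, and $\mathcal R(\lambda)\asymp1/n$ for all $\lambda$. On the square torus with rook weights, $\|\W^k\|_F^2\asymp n/k$ for $1\le k\le\log n$. Taking $k$ to be a small multiple of $\log n/\log\log n$ in Theorem~\ref{th:3} shows that the total effect has risk $\gtrsim\log n/(n\log\log n)$ over $\mathcal M^{\rm MA}$.

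\paragraph{Expanders.} Let $\W$ be the normalized adjacency matrix of a connected, triangle-free, $d$-regular graph with $d\ge2$. Suppose that its eigenvalues other than $\pm1$ have modulus at most $c_1d^{-1/2}$, as for bipartite Ramanujan graphs. Then $N=n/d$, $b=0$ and $q(1)=1-1/d$. Counting paths of length two gives $\nu\ge n(d-1)/d^3$, while $\nu\le\|\W^2\|_F^2\le2+c_1^4n/d^2$. Also $\|\W^k\|_F^2\le2+n(c_1^2/d)^k$, which is bounded if $d\ge n^\varepsilon$ and $k=\lceil1/\varepsilon\rceil$. The minimax risk of the total effect is therefore as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Response & Errors & Risk\\
\hline
Scalar & i.i.d. & $\asymp d/n$\\
Functional & i.i.d. & $\asymp\min(1,d^2/n)$\\
Functional & moving average & $\gtrsim1$ if $d\ge n^\varepsilon$\\
\hline
\end{tabular}
\end{center}

\paragraph{Equal groups.} Suppose that each unit averages the other members of its group, and all groups have size $g$. Then $\nu=0$, $N=n/(g-1)$ and $q(\lambda)=(\lambda-1)\{\lambda+1/(g-1)\}$. Thus $\mathcal R(1)\asymp g/n$, whereas $\mathcal R(0)\asymp1/n+1/g^2$. For fixed $g$ the total effect is $\sqrt n$-estimable, while $\beta$ has no uniformly consistent estimator.

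\paragraph{Inverse-distance weights.} Beyaztas et al.\ (2024) simulate with $w_{ij}=\{d_i(1+|i-j|)\}^{-1}$ for $i\ne j$, where $d_i\asymp\ell=\log n$ normalizes the rows. With $h=|i-j|$,
\[
N\asymp\frac n{\ell^2},\qquad(\W^\top\W)_{ij}\asymp\frac{\log(2+h)}{\ell^2(1+h)},\qquad|w_{ij}-w_{ji}|\lesssim\frac{\log(2+h)}{\ell^2(1+h)}.
\]
Hence $\nu\lesssim n/\ell^4$, $a\asymp\ell^{-2}$ and $b\lesssim\ell^{-1}$. For a sufficiently large fixed $h$ we have $D_{ij}\gtrsim\ell^{-2}$, so $\nu\asymp n/\ell^4$. It follows that $\mathcal R(0)\asymp1/n$ and $\mathcal R(1)\asymp(\log n)^4/n$.

\section{Conclusion}\label{sec:5}

Under $C_1$--$C_3$, the effects in the SFoFR model can be estimated at the optimal rate without identifying the spatial kernel. The rate can be computed from $\W$ before any curve is observed, and it is the same for three-dimensional and infinite-dimensional responses.

Several questions remain. The two bounds of Theorem~\ref{th:2} can differ when $\lambda\ne0$ and $N=o(n)$. We have no efficient algorithm for \eqref{eq:Q} on general networks, and we have not constructed a variance estimator for Theorem~\ref{th:4}. Unit-specific error covariances, spatially dependent predictors and discretely observed curves lie outside our assumptions.

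\newpage
\begin{center}
\large\bf Supplementary material
\end{center}

We first describe the Gaussian models used in Proposition~\ref{prop:1} and in the lower bounds. Three lemmas then lead to the proofs of the theorems.

Identify a three-dimensional subspace of $\HH$ with $\mathbb R^3$, with orthonormal basis $e_1,e_2,e_3$, and set $A=e_3e_2^\top-e_2e_3^\top$. Let $X_i\sim\mathcal N(0,C)$, where $C=\psi_1\psi_1^*$ for a unit vector $\psi_1$, or $C=\Lambda$ under $C_4$. Put $x_i=\langle X_i,\psi_1\rangle$. Given $3\times3$ matrices $V_0,V_1$ and $\gamma\in\mathbb R^3$, consider
\begin{equation}\label{eq:gauss}
\bm V\bm Y=\bm x\otimes\gamma+\bm\xi,\qquad\bm V=I\otimes V_0-\W\otimes V_1,
\end{equation}
where $\bm\xi$ is standard normal and independent of $\bm X$. Any other coordinates of $Y_i$ are i.i.d.\ Gaussian noise with a fixed injective covariance of trace at most one.

This is \eqref{eq:stack} with $R=V_0^{-1}V_1$ and $B=V_0^{-1}\gamma\psi_1^*$. It belongs to $\mathcal M$, and to $\mathcal M_\sigma$ if $C=\Lambda$, whenever $V_0$ is near $I$, $\|\gamma\|\le2$ and $\|R\|\le r$. Given $\bm x$, the three coordinates have law $\mathcal N(\bm\Omega^{-1}\bm\theta,\bm\Omega^{-1})$, where
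\begin{align}
\bm\Omega&=I\otimes V_0^\top V_0-\W\otimes V_0^\top V_1-\W^\top\otimes V_1^\top V_0+\W^\top\W\otimes V_1^\top V_1,\label{eq:Omega}\\
\bm\theta&=\bm x\otimes V_0^\top\gamma-\W^\top\bm x\otimes V_1^\top\gamma.\notag
\end{align}

\begin{proof}[Proof of Proposition~\ref{prop:1}]
The Neumann series converges because $\|\W^k\otimes R^k\|\le M(r\omega)^k$. For the second claim, take $V_0=I$, $\gamma=e_1$ and $V_1=r(e_1e_1^\top\pm A)$. The quantities $V_1+V_1^\top$, $V_1^\top V_1$ and $V_1^\top\gamma$ do not depend on the sign. For symmetric $\W$, neither do $\bm\Omega$ and $\bm\theta$.
\end{proof}

For a triple $\eta$, define
\[
T=KL^*,\qquad\bm\Theta=(I-\W^\top\otimes T)(I-\W\otimes R).
\]
Then $TK=KR^*$ and $RK=KT^*$. Also $T^k=K(R^*)^{k-1}L^*$ for $k\ge1$, so $\|T^k\|\lesssim r^k$. The first identity gives
\begin{equation}\label{eq:TS}
\bm\Theta\bm\Sigma=K=\bm\Sigma\bm\Theta^*.
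\end{equation}
Thus $\bm\Theta$ is a bounded substitute for the unbounded precision operator.

Let $\eta'$ be a second triple, and mark its operators with a prime. By \eqref{eq:TS},
\begin{equation}\label{eq:E}
\begin{split}
\bm E&:=\bm\Theta'(\bm\Sigma-\bm\Sigma')\bm\Theta^*=\bm\Theta'K-K'\bm\Theta^*\\
&\phantom{:}=I\otimes E_0-\W\otimes E_1-\W^\top\otimes E_2+\W^\top\W\otimes E_3,
\end{split}
\end{equation}
where
\begin{gather*}
E_0=K-K',\qquad E_1=R'K-K'T^*,\\
E_2=T'K-K'R^*,\qquad E_3=T'R'K-K'R^*T^* .
\end{gather*}
Put $G_0=E_0+aE_3$, $G_1=(E_1+E_2)/2-bE_3$ and $G_2=(E_1-E_2)/2$. Each $E_j$ and $G_j$ has Frobenius norm $\lesssim1$. By \eqref{eq:proj},
\[
\bm E=I\otimes G_0-(\W+\W^\top)\otimes G_1-(\W-\W^\top)\otimes G_2+\D\otimes E_3 .
\]
The four network matrices here are mutually orthogonal, so
\begin{equation}\label{eq:pyth}
\begin{split}
\|\bm E\|_F^2={}&n\|G_0\|_F^2+\|\W+\W^\top\|_F^2\|G_1\|_F^2\\
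&+\|\W-\W^\top\|_F^2\|G_2\|_F^2+\|\D\|_F^2\|E_3\|_F^2 .
\end{split}
\end{equation}
Replacing $\W$ and $\W^\top$ by complex numbers $x$ and $y$ gives
\begin{equation}\label{eq:Exy}
\begin{split}
E(x,y)&:=(I-yT')(I-xR')K-K'(I-yR^*)(I-xT^*)\\
&\phantom{:}=G_0-(x+y)G_1-(x-y)G_2+(xy-a-bx-by)E_3 .
\end{split}
\end{equation}

Identity \eqref{eq:pyth} controls $E_3$ through $\D$. The first lemma shows that asymmetry of $\W$ controls it as well. Its second case is a quantitative form of the classical uniqueness argument for Wiener--Hopf factorization.

\begin{lemma}\label{lem:1}
Under $C_1$, $\nu\|E_3\|_F^2\lesssim\|\bm E\|_F^2$. If $\dim\HH=1$, then $N\|E_3\|_F^2\lesssim\|\bm E\|_F^2$.
\end{lemma}

\begin{proof}
Fix $z_0,z_1$ with $r<z_0<z_1<1/\omega$.

\emph{Case 1: $az_0^2+2bz_0>1$.} Then $az_1^2+2bz_1\ge z_1/z_0$. Let $\bm P=\sum_{k\ge0}z_1^k\W^k$. Entrywise, $\bm P\ge z_1\W\bm P$ and $\W\bm P\ge\W\ge0$. Using \eqref{eq:proj} and $\tr\D=0$,
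\begin{align*}
\|\W\bm P\|_F^2&=a\|\bm P\|_F^2+2b\langle\bm P,\W\bm P\rangle+\langle\D,\bm P\bm P^\top-I\rangle\\
&\ge(z_1/z_0)\|\W\bm P\|_F^2-\|\D\|_F\|\bm P\bm P^\top-I\|_F .
\end{align*}
Since $\|\bm P\|\lesssim1$ and $\bm P-I=z_1\W\bm P$, we have $\|\bm P\bm P^\top-I\|_F\lesssim\sqrt N$. Also $\|\W\bm P\|_F^2\ge N$. Hence $\|\D\|_F^2\gtrsim N\gtrsim\nu$, and both claims follow from \eqref{eq:pyth}.

\emph{Case 2: $az_0^2+2bz_0\le1$.} Then $bz_0\le1/2$. The function $y(z)=(az+b)/(1-bz)$ is holomorphic near the disc $|z|\le z_0$, and on this disc
\[
|y(z)|\le\frac{az_0+b}{1-bz_0}\le\frac1{z_0}.
\]
For $|z|=z_0$, take $x=1/z$ and $y=y(z)$. Then $xy=a+bx+by$, so \eqref{eq:Exy} gives
\[
\|E(x,y)\|_F\lesssim g:=\|G_0\|_F+\|G_1\|_F+\|G_2\|_F .
\]
Since $z_0>r$, the inverses in the following identity have norm $\lesssim1$:
\[
(I-yT')^{-1}E(x,y)(I-xT^*)^{-1}=(I-R'/z)K(I-T^*/z)^{-1}-(I-yT')^{-1}K'(I-yR^*).
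\]
Integrate over $|z|=z_0$. The last term is holomorphic in the disc, so its integral vanishes. In the first term on the right, the coefficient of $1/z$ is $KT^*-R'K=(R-R')K$. Therefore $\|(R-R')K\|_F\lesssim g$.

Exchanging $\eta$ and $\eta'$ turns $(G_0,G_1,G_2)$ into $(-G_0^*,-G_1^*,G_2^*)$. Hence also $\|(R-R')K'\|_F\lesssim g$. From $T'K'=K'R'^*$ we get $E_3=T'E_1+K'(R'-R)^*T^*$. Substituting $E_1=G_1+G_2+bE_3$ yields
\[
(I-bT')E_3=T'(G_1+G_2)+K'(R'-R)^*T^* .
\]
As $b\le1/z_0$, it follows that $\|E_3\|_F\lesssim g$. By \eqref{eq:basic} and \eqref{eq:pyth}, $\|\W-\W^\top\|_F\,g\lesssim\|\bm E\|_F$. Together with the last term of \eqref{eq:pyth}, this proves the first claim. If $\dim\HH=1$, then $T=R$ and $T'=R'$, so $G_2=0$ and $\sqrt N\,g\lesssim\|\bm E\|_F$.
\end{proof}

\begin{lemma}\label{lem:2}
Assume $C_1$, and let $\Upsilon$ be an operator on $\XX$ with $\|\Upsilon\|\lesssim1$. For any two triples, put $d_1=\|\Pi(\bm\Sigma-\bm\Sigma')\|_F$ and $d_2=\|\Pi(\bm F-\bm F')\Upsilon\|_F$. Then, for all $\lambda\in[-1,1]$,
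\[
\|\{F(\lambda)-F'(\lambda)\}\Upsilon\|_F^2\lesssim v(\lambda)(1+d_1^2+d_2^2)+\frac{q(\lambda)^2}{1+\nu}(1+d_1^2).
\]
If $\dim\HH=1$, the last term may be omitted.
\end{lemma}

\begin{proof}
The operator $\bm\Theta'^*\bm E\bm\Theta$ involves only words of length at most six, so $\Pi$ fixes it. By \eqref{eq:E},
\[
\|\bm E\|_F^2=\langle\Pi(\bm\Sigma-\bm\Sigma'),\bm\Theta'^*\bm E\bm\Theta\rangle\lesssim d_1\|\bm E\|_F .
\]
Thus $\|\bm E\|_F\lesssim d_1$. By \eqref{eq:Exy}, $E(\lambda,\lambda)=G_0-2\lambda G_1+q(\lambda)E_3$. Now \eqref{eq:pyth}, Lemma~\ref{lem:1} and the boundedness of $\|G_1\|_F$ and $\|E_3\|_F$ give
\begin{equation}\label{eq:Ell}
\|E(\lambda,\lambda)\|_F^2\lesssim\mathcal R(\lambda)(1+d_1^2).
\end{equation}

Let $\bm J=(I-\W\otimes T^*)^{-1}J$. Since $RK=KT^*$, we have $\bm F=K\bm J$. Also $\bm\Theta^*\bm J=(I-\W^\top\otimes R^*)J$ and $\bm\Theta'\bm F'=(I-\W^\top\otimes T')B'$. Hence
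\begin{equation}\label{eq:mean}
\bm\Theta'(\bm F-\bm F')=\bm E\bm J+I\otimes H_0-\W^\top\otimes H_1,
\end{equation}
where $H_0=K'J-B'$ and $H_1=K'R^*J-T'B'$. Put $\bm H=(I\otimes H_0-\W^\top\otimes H_1)\Upsilon$. Since $\Pi$ fixes $\bm\Theta'^*\bm H$,
\[
\|\bm H\|_F^2=\langle\Pi(\bm F-\bm F')\Upsilon,\bm\Theta'^*\bm H\rangle-\langle\bm E\bm J\Upsilon,\bm H\rangle\lesssim(d_1+d_2)\|\bm H\|_F .
\]
As $\tr\W=0$, we have $\|\bm H\|_F^2=n\|H_0\Upsilon\|_F^2+N\|H_1\Upsilon\|_F^2$. Moreover $\|H_1\|_F\lesssim1$. Therefore
\begin{equation}\label{eq:Hl}
\|(H_0-\lambda H_1)\Upsilon\|_F^2\lesssim v(\lambda)(1+d_1^2+d_2^2).
\end{equation}
The derivation of \eqref{eq:mean}, with $\W$ replaced by the number $\lambda$, gives
\[
(I-\lambda T')(I-\lambda R')\{F(\lambda)-F'(\lambda)\}=E(\lambda,\lambda)(I-\lambda T^*)^{-1}J+H_0-\lambda H_1 .
\]
The first two factors on the left have inverses of norm $\lesssim1$, so \eqref{eq:Ell} and \eqref{eq:Hl} prove the bound.

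If $\dim\HH=1$, Lemma~\ref{lem:1} allows $N$ in place of $\nu$. Since $q(\lambda)^2\lesssim\lambda^2+N/n$, we have $q(\lambda)^2/(1+N)\lesssim v(\lambda)$.
\end{proof}

\begin{lemma}\label{lem:3}
Assume $C_1$--$C_3$ and $\E\|\Psi X_i\|^4\lesssim1$, and let $\eta$ be the true triple. Then
\[
\E\|\Pi(\bm\Sigma_\eta-\bm\Sigma_{\widehat\eta})\|_F^2+\E\|\Pi(\bm F_\eta-\bm F_{\widehat\eta})C\Psi\|_F^2\lesssim1 .
\]
The same holds if $Q$ is minimized over any subset of triples containing $\eta$.
\end{lemma}

\begin{proof}
For i.i.d.\ centered pairs $(\xi_i,\zeta_i)$ in Hilbert spaces and any matrix $\bm A$,
\begin{equation}\label{eq:var}
\E\Big\|\sum_{i,j}A_{ij}(\xi_i\zeta_j^*-\E\xi_i\zeta_j^*)\Big\|_F^2\le2\|\bm A\|_F^2\,(\E\|\xi_1\|^4\,\E\|\zeta_1\|^4)^{1/2},
\end{equation}
because terms with different unordered index pairs are uncorrelated. By the Neumann series,
\[
\sum_{i,j}A_{ij}Y_iY_j^*=\sum_{k,l\ge0}R^k\Big[\sum_{i,j}\{(\W^k)^\top\bm A\W^l\}_{ij}U_iU_j^*\Big](R^*)^l .
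\]
By \eqref{eq:var}, the root mean square deviation of this sum from its mean is $\lesssim\sum_{k,l}(r\omega)^{k+l}\|\bm A\|_F\lesssim\|\bm A\|_F$. The same argument applies to $\sum_{i,j}A_{ij}Y_i(\Psi X_j)^*$. In addition,
\[
\E\sup_{\eta'}\|\bm F_{\eta'}(\widehat C-C)\Psi\|_F^2\lesssim n\,\E\|(\widehat C-C)\Psi\|_F^2\lesssim1 .
\]
Summing over the at most 127 matrices $\bm A_\alpha$ gives $\E Q(\eta)\lesssim1$. The lemma follows from $Q(\widehat\eta)\le Q(\eta)+1$, the triangle inequality and the last display.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}]
For the upper bounds, apply Lemma~\ref{lem:2} with $\eta'=\widehat\eta$ and $\Upsilon=C$, and then Lemma~\ref{lem:3} with $\Psi=I$.

For the lower bounds we use \eqref{eq:gauss}. The eigenvalues of $\bm\Omega$ are bounded above and away from zero. The conditional mean $\bm\mu=\bm\Omega^{-1}\bm\theta$ has a covariance of bounded operator norm. For two such models,
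\[
\bm\mu-\bm\mu'=\bm\Omega'^{-1}\{(\bm\Omega'-\bm\Omega)\bm\mu+\bm\theta-\bm\theta'\}.
\]
The formula for the Kullback--Leibler divergence of Gaussian laws therefore gives
\begin{equation}\label{eq:KL}
\mathrm{KL}\lesssim\|\bm\Omega-\bm\Omega'\|_F^2+\E\|\bm\theta-\bm\theta'\|^2 .
\end{equation}
The loss is at least the squared error for
\[
f=F(\lambda)\psi_1=V(\lambda)^{-1}\gamma,\qquad V(\lambda)=V_0-\lambda V_1 .
\]
By Le Cam's two-point bound (Tsybakov, 2009, Chapter 2), two models with $\mathrm{KL}\lesssim1$ force a risk $\gtrsim\|f-f'\|^2$. We compare times $0$ and $t\le t_0$ on three paths, where $t_0>0$ is a small constant. The first two paths also exist when $\dim\HH=1$.

\emph{Path 1.} Take $V_0=I$, $V_1=0$ and $\gamma=(1+t)e_1$. Then $\mathrm{KL}\lesssim nt^2$ and $\|f_t-f_0\|=t$. Choose $t=t_0/\sqrt n$.

\emph{Path 2.} Take $V_0=I$, $V_1=te_1e_1^\top$ and $\gamma=e_1$. Then $\mathrm{KL}\lesssim Nt^2$ and $\|f_t-f_0\|\asymp t|\lambda|$. Choose $t=t_0/\sqrt{1+N}$.

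\emph{Path 3.} Keep $\gamma=e_1$. Start from $V_0=I$ and $V_1=(r/2)e_2e_1^\top$, and solve
\[
\dot V_0=-aAV_1,\qquad\dot V_1=-A(V_0-2bV_1).
\]
The coefficients are bounded by \eqref{eq:basic}, so the model stays in the class for $t\le t_0$. Since $A\gamma=0$ and $A$ is skew-symmetric, $\bm\theta$ is constant along the path.

Put $Z=V_0^\top AV_1-V_1^\top AV_0$. Differentiation gives
\[
\tfrac{d}{dt}(V_1^\top V_1)=Z,\qquad\tfrac{d}{dt}(V_0^\top V_0)=-aZ,\qquad\tfrac{d}{dt}(V_0^\top V_1)=bZ+Z',
\]
where $Z'$ is skew-symmetric and bounded. By \eqref{eq:proj} and \eqref{eq:Omega},
\[
\dot{\bm\Omega}=\D\otimes Z-(\W-\W^\top)\otimes Z',
\]
so \eqref{eq:KL} gives $\mathrm{KL}\lesssim\nu t^2$. On the other hand, $\dot V(\lambda)=A\{\lambda V(\lambda)+q(\lambda)V_1\}$. As $AV(\lambda)f=A\gamma=0$,
\[
\dot f=-q(\lambda)V(\lambda)^{-1}AV_1f=-q(\lambda)\{(r/2)e_3+O(t)\},
\]
uniformly in $\lambda$ and $\W$. Thus $\|f_t-f_0\|\gtrsim t|q(\lambda)|$. Choose $t=t_0/\sqrt{1+\nu}$.

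The three paths yield the three terms of $\mathcal R(\lambda)$, and the first two yield $v(\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:2}]
Take $\Psi=m^{-1/2}\Lambda^{-1/2}P_m$, so that $\E\|\Psi X_i\|^4\le M$. Minimize $Q$ over the triples whose $B$ satisfies the last inequality in $C_4$.

Let $C_m^{-1}$ be the inverse of $P_mCP_m$ on the range of $P_m$, extended by zero, and let $\Upsilon=CC_m^{-1}$. Then $P_m\Upsilon=P_m$, and
\[
\|(I-P_m)\Upsilon\|\le\|(I-P_m)C^{1/2}\|\,\|C^{1/2}C_m^{-1}\|\le M .
\]
Thus $\|\Upsilon\|\lesssim1$ and $I-\Upsilon=(I-P_m)(I-\Upsilon)$. Both $F(\lambda)(I-\Upsilon)$ and $\widehat F(\lambda)(I-\Upsilon)$ therefore have Frobenius norm $\lesssim m^{-\sigma}$.

Next, $\Upsilon=C\Psi\cdot m^{1/2}\Lambda^{1/2}C_m^{-1}$ and $\|\Lambda^{1/2}C_m^{-1}\|\lesssim m^{\kappa/2}$. Lemma~\ref{lem:3} gives $\E d_1^2\lesssim1$ and $\E d_2^2\lesssim m^{\kappa+1}$. By Lemma~\ref{lem:2},
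\[
\E\|\widehat F(\lambda)-F(\lambda)\|_F^2\lesssim m^{-2\sigma}+m^{\kappa+1}v(\lambda)+\frac{q(\lambda)^2}{1+\nu}.
\]
The choice $m=\lceil v(\lambda)^{-1/(2\sigma+\kappa+1)}\rceil$ gives the upper bound.

The three paths above, with $C=\Lambda$, give the lower bound $\mathcal R(\lambda)$. For the remaining term, let $X_i\sim\mathcal N(0,\Lambda)$, $\epsilon_i\sim\mathcal N(0,e_1e_1^*)$, $R=0$ and
\[
B=h\sum_{m<k\le2m}\vartheta_ke_1\psi_k^*,\qquad\vartheta_k=\pm1,\qquad h^2=m^{-1}(2m)^{-2\sigma}.
\]
These models lie in $\mathcal M_\sigma$, and $F(\lambda)=B$. Changing one sign gives $\mathrm{KL}\le2nh^2m^{-\kappa}$, which is bounded for $m=\lceil n^{1/(2\sigma+\kappa+1)}\rceil$. Assouad's lemma (Tsybakov, 2009, Chapter 2) gives a risk $\gtrsim mh^2\asymp n^{-\varrho}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:3}]
Fix $k$ and orthonormal $e_0,\dots,e_k\in\HH$. Let $X_i=x_i\psi_1$ with $x_i$ standard normal, and let $B=e_0\psi_1^*$. Let $\xi_i$ have independent Gaussian coordinates, with variance $1$ along $e_0$ and $e_k$, variance $1/k$ along the other $e_j$, and variance zero elsewhere. For $t\in[0,1]$, define
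\[
Re_{j-1}=(r/k)e_j\quad(1\le j<k),\qquad Re_{k-1}=t(r/k)e_k,
\]
with $R=0$ on the orthogonal complement of $e_0,\dots,e_{k-1}$. Then $\tr K\le4$, $\|R\|\le r$, and $C_3$ holds with $\|L\|,\|J\|\le1$.

In this model $\bm Y=\sum_j\W^j\bm x\otimes R^je_0+\bm\xi$. Put $\delta=t(r/k)^k$. Passing from $0$ to $t$ adds $\delta\W^k\bm x\otimes e_k$ to the conditional mean, so $\mathrm{KL}=\delta^2\|\W^k\|_F^2/2$. It adds $\delta\lambda^ke_k$ to $F(\lambda)\psi_1$. Apply the two-point bound with $\delta=\min\{(r/k)^k,\|\W^k\|_F^{-1}\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:4}]
By local convergence, the trace of each word divided by $n$ converges. In particular $a$ converges, and its limit is positive by $C_5$.

\emph{Step 1: bilinear averages.} Consider finitely many averages $n^{-1}\sum_i(\bm A\bm\xi)_i(\bm A'\bm\xi')_i^*$, where $\bm A,\bm A'$ are words and $\bm\xi,\bm\xi'\in\{\bm Y,\bm X\}$. We claim that, after centering and multiplication by $\sqrt n$, they converge jointly in distribution, in Frobenius norm, to a centered Gaussian limit.

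Truncate the Neumann series, and approximate $(U_i,X_i)$ in fourth mean by a centered, bounded, finite-dimensional function of itself. By \eqref{eq:var}, the mean square error of this approximation can be made arbitrarily small, uniformly in $n$. Each approximation is a normalized sum of $n$ bounded finite-dimensional terms whose dependency graph has bounded degree. Its covariance converges by local convergence. Such sums are asymptotically normal (Baldi and Rinott, 1989). The original laws are therefore Cauchy in the Prokhorov metric. Their limit is a weak limit of centered Gaussian laws, and so is centered Gaussian.

\emph{Step 2: the population regression.} The operator $TR=KL^*KL$ has the same nonzero spectrum as $K^{1/2}L^*KLK^{1/2}\succeq0$. Hence $S_0=(I+aTR)^{-1}$ exists and converges in norm. Expanding $\bm\Theta$ gives
\[
S_0\bm\Theta=I-\sum_j\W_j\otimes\Phi_j,
\]
with $\Phi=S_0(R+T,-TR)$ if $p=2$ and $\Phi=S_0(R,-TR,T)$ if $p=3$. In both cases $\Phi$ converges in Frobenius norm. The residuals are
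\[
V_i:=Y_i-\Phi Z_i=h_0X_i+h_1(\W^\top\bm X)_i+\widetilde\epsilon_i,
\]
where $h_0=S_0B$, $h_1=-S_0TB$ and $\widetilde{\bm\epsilon}=S_0(I-\W^\top\otimes T)\bm\epsilon$.

By \eqref{eq:TS}, $\E(V_iY_l^*)$ equals $S_0K$ if $i=l$ and zero otherwise. Since $\tr\W_j=0$, the average $\widehat S=n^{-1}\sum_iV_iZ_i^*$ has mean zero. By Step 1, $\widehat S/\tau$ is tight. Finally,
\[
\Xi:=I-\sum_j\lambda_j\Phi_j=S_0(I-\lambda T)(I-\lambda R)
\]
converges to an invertible operator, and $\Xi F(\lambda)=h_0+\lambda h_1$.

\emph{Step 3: the Gram operator.} Since $R^kK=K(T^*)^k$, we have $\Gamma_n:=\E\widehat\Gamma=(I_p\otimes K)\mathcal A_n$, where $\mathcal A_n$ has blocks
\[
(\mathcal A_n)_{jj'}=\sum_{k,l\ge0}n^{-1}\langle\W_j\W^k,\W_{j'}\W^l\rangle(T^*)^k(R^*)^l .
\]
Thus $\mathcal A_n\to\mathcal A$ and $\Gamma_n\to\Gamma=(I_p\otimes K)\mathcal A$ in norm. The term $k=l=0$ of $\mathcal A$ is invertible by $C_5$, and the rest is compact.

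Let $\bm S=I-\W\otimes K^{1/2}LK^{1/2}$. It is bounded, and it is invertible because $(K^{1/2}LK^{1/2})^k=K^{1/2}LR^{k-1}K^{1/2}$. Hence
\[
\bm\Sigma=K^{1/2}(\bm S^*\bm S)^{-1}K^{1/2}\succeq c\,I_n\otimes K
\]
for some $c>0$. With $C_5$, this gives $\Gamma\succeq c'I_p\otimes K$ for some $c'>0$. So $\Gamma$ is injective, and therefore $\mathcal A$ is injective. By the Fredholm alternative, $\mathcal A$ is invertible.

\emph{Step 4: the ridge step.} Let $\Delta=\tau(\widehat\Gamma+\tau I)^{-1}$, a self-adjoint contraction. For every $y$,
\[
\|\Delta\Gamma y\|\le(\tau+\|\widehat\Gamma-\Gamma\|)\|y\|=o_p(1).
\]
The range of $\Gamma$ is dense, so $\Delta y=o_p(1)$ for every $y$. By finite-rank approximation, $\|O\Delta\|_F=o_p(1)$ uniformly over $O$ in any compact set of Hilbert--Schmidt operators. The definition of $\widehat\Phi$ gives
\begin{align*}
\widehat\Phi-\Phi&=-\Phi\Delta^2+\tau^{-1}\widehat S(\Delta+\Delta^2),\\
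(\widehat\Phi-\Phi)\widehat\Gamma&=-\tau\Phi(I-\Delta)\Delta+\widehat S(I-\Delta^2).
\end{align*}
Since $\widehat S/\tau$ is tight, for every convergent deterministic sequence $\zeta_n$ we obtain
\begin{equation}\label{eq:ridge}
\|\widehat\Phi-\Phi\|_F=o_p(1),\qquad(\widehat\Phi-\Phi)\widehat\Gamma\zeta_n=\widehat S\zeta_n+o_p(\tau).
\end{equation}

\emph{Step 5: linearization.} Let $\chi_i=(X_i,(\W^\top\bm X)_i)^\top$, and define the least-squares weights $\ell_i=(1,\lambda)(\sum_l\chi_l\chi_l^\top)^{-1}\chi_i$. By Step 1,
\[
n^{-1}\sum_l\chi_l\chi_l^\top=C\operatorname{diag}(1,a)+O_p(\tau).
\]
With $z=(\lambda_jF(\lambda))_{j\le p}$, Step 2 gives the exact identity
\[
\Big(I-\sum_j\lambda_j\widehat\Phi_j\Big)\{\check F(\lambda)-F(\lambda)\}=\sum_i\ell_i\widetilde\epsilon_i-(\widehat\Phi-\Phi)\Big(\sum_i\ell_iZ_i-z\Big)
\]
whenever the inverses exist, which they do with probability tending to one.

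The components of $z$ and of $\E(n^{-1}\sum_iZ_i\chi_i^\top)$ are geometrically convergent series in $R^kB=K(T^*)^kJ$, with coefficients that converge as $n\to\infty$. Hence, for a convergent deterministic sequence $g_n$ and $\zeta_n=\mathcal A_n^{-1}g_n$,
\[
\sum_i\ell_iZ_i-z=(I_p\otimes K)g_n+O_p(\tau)=\widehat\Gamma\zeta_n+O_p(\tau).
\]
Applying \eqref{eq:ridge} and $\E(\widetilde\epsilon_i\chi_i^\top)=0$, we find
\[
\sqrt n\{\check F(\lambda)-F(\lambda)\}=\Xi^{-1}\Big[\frac1{C\sqrt n}\sum_i\widetilde\epsilon_i\Big\{X_i+\frac\lambda a(\W^\top\bm X)_i\Big\}-\sqrt n\,\widehat S\zeta_n\Big]+o_p(1).
\]
The leading term has mean zero and is a convergent linear map of the normalized averages in Step 1. This completes the proof.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ando, T. and Hoshino, T. (2025). Dynamic network autoregressive models for functional panel data. arXiv:2502.13431.

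Baldi, P. and Rinott, Y. (1989). On normal approximations of distributions in terms of dependency graphs. \emph{Ann. Probab.} 17, 1646--1650.

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2023). Inference on strongly identified functionals of weakly identified functions. \emph{Conference on Learning Theory}.

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. \emph{J. R. Stat. Soc. B} 36, 192--236.

Beyaztas, U., Shang, H. L., Bakicierler Sezer, G., Mandal, A., Zoh, R. S. and Tekwe, C. D. (2024). Spatial function-on-function regression. arXiv:2412.17327.

Bramoull\'e, Y., Djebbari, H. and Fortin, B. (2009). Identification of peer effects through social networks. \emph{J. Econometrics} 150, 41--55.

Cardot, H. and Johannes, J. (2010). Thresholding projection estimators in functional linear models. \emph{J. Multivariate Anal.} 101, 395--408.

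Fidan, E., Beyaztas, U. and Bandyopadhyay, S. (2026). Spatial function-on-function quantile regression. arXiv:2608.20919.

Graham, B. S. (2008). Identifying social interactions through conditional variance restrictions. \emph{Econometrica} 76, 643--660.

Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. \emph{Ann. Statist.} 35, 70--91.

Hayes, A. and Levin, K. (2024). Minimax rates for the linear-in-means model reveal an identifiability-estimability gap. arXiv:2410.10772.

Hoshino, T. (2024). Functional spatial autoregressive models. arXiv:2402.14763.

Imaizumi, M. and Kato, K. (2018). PCA-based estimation for functional linear regression with functional responses. \emph{J. Multivariate Anal.} 163, 15--36.

Kelejian, H. H. and Prucha, I. R. (1999). A generalized moments estimator for the autoregressive parameter in a spatial model. \emph{Int. Econ. Rev.} 40, 509--533.

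Lee, L.-F. (2004). Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. \emph{Econometrica} 72, 1899--1925.

Lee, L.-F. (2007). GMM and 2SLS estimation of mixed regressive, spatial autoregressive models. \emph{J. Econometrics} 137, 489--514.

LeSage, J. and Pace, R. K. (2009). \emph{Introduction to Spatial Econometrics}. CRC Press.

Santos, A. (2011). Instrumental variable methods for recovering continuous linear functionals. \emph{J. Econometrics} 161, 129--146.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Wang, W. W. and Jadbabaie, A. (2025). Weak identification in peer effects estimation. arXiv:2508.04897.

Yang, K. and Lee, L.-F. (2017). Identification and QML estimation of multivariate and simultaneous equations spatial autoregressive models. \emph{J. Econometrics} 196, 196--214.

Zhu, X., Huang, D., Pan, R. and Wang, H. (2020). Multivariate spatial autoregressive model for large scale social networks. \emph{J. Econometrics} 215, 591--606.

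\endgroup
\end{document}
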